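# Gauss maps and the minimum width of deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks of width $n+m$ uniformly approximate every continuous map $[0,1]^n\to\mathbb R^m$ (Hanin and Sellke, 2017). For $m\le n$, every published exact value of the minimum width equals $n+m$. Chu and Weinkove (2026) left open whether this formula ever fails in that range. We show that it does: width $27$ is universal for $n=m=14$. It also fails by arbitrarily large amounts. For every constant $c$ and all $n$ in a set of density one, width $2n-c$ is universal for $m=n$, and even for $m\le 1.99n$. The last statement holds for ReLU, leaky ReLU, tanh, sigmoid and GELU alike. Our tool is the Gauss map, which Ren and Lim (2026) also use to show that linked classes collide when a layer drops a dimension. We apply it to all pairs of inputs with equal outputs and prove that the resulting collisions cancel.

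## 1 Introduction

Topologists have a long record of saving dimensions. General position places an $n$-manifold in $\mathbb R^{2n+1}$, Whitney removed one coordinate by cancelling double points, and Haefliger and Weber turned further savings into a question about Gauss maps. We will use these ideas to save neurons.

Consider a network that must compute a map $f:[0,1]^n\to\mathbb R^m$. One design stores the input in $n$ neurons and accumulates the output in $m$ more. Hanin and Sellke (2017) proved that this design is universal for ReLU. Can a universal network be narrower?

For $m\le n$, all published exact results say no. The minimum width is $n+m$ when $m=1$ (Hanin and Sellke, 2017), when $n=m=2$ (Hwang, 2025), and when $n\in\{2,3,4,7,8\}$ (Chu and Weinkove, 2026). Chu and Weinkove expect the formula to fail for some $m\le n$, but report having no counterexample.

Our approach has a parallel in the study of linked data by Ren and Lim (2026). They follow the Gauss map $(x-y)/|x-y|$ of two classes through a narrow network. Monotonic activations cannot destroy its degree, the linking number. Deleting a coordinate produces collisions, whose signed count is determined by that degree. They use a nonzero count to prove that a network is too narrow.

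We count collisions for an arbitrary target map, and use a zero count to prove that a network is wide enough. The collisions now form manifolds, so the count is a stable homotopy class. We show that the binary digits of $n$ can force it to vanish.

**Our contributions.**

1. **Explicit counterexamples.** If $n\ge14$, $n\equiv2\pmod 4$, and $n-2$ is not a power of two, then ReLU networks of width $2n-1$ are universal for $m=n$ (Theorem 3.9). This answers the question of Chu and Weinkove.
2. **Unbounded savings.** For every $c$, width $2n-c$ is universal for $m=n$ and almost all $n$ (Theorem 4.4). So $n+m$ is not correct even up to an additive constant.
3. **Invertible architectures.** For almost all $n$, flows need fewer than $n$ augmented dimensions to approximate all maps $[0,1]^n\to\mathbb R^n$ (Corollary 5.1).

**Table 1.** Widths sufficient for uniform universal approximation. Here $c$ is any constant.

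| Dimensions | Activation | Previous | This paper |
|---|---|---|---|
| $m=n=14,22,26,30,38,\dots$ | ReLU | $2n$ | $2n-1$ |
| $m=n=14,22,26,30,38,\dots$ | leaky ReLU | $2n$ | $2n-2$ |
| $m=n$, almost all $n$ | ReLU | $2n$ | $2n-c$ |
| $m=n$, almost all $n$ | any admissible (Section 3) | $2n+1$ | $2n-c$ |
| $n+2\le m\le1.99n$, almost all $n$ | ReLU | $2n+2$ | $2n-c$ |

The main text gives statements and proof sketches. Appendix A states the results we quote, and Appendices B and C give full proofs.

## 2 Related Work

Lower bounds on width in the uniform norm were proved by Johnson (2019), Park et al. (2021), Kim et al. (2024), and the authors cited above. For upper bounds, Kidger and Lyons (2020) obtain $n+m+1$ for general activations. Hwang (2025) reduces the problem to approximation by embeddings and obtains $\max(2n+1,m)$, plus at most two neurons. Yang et al. (2025) and Zhou et al. (2026) extend such bounds to other activations and to residual networks. These constructions either store the input or use general position, and none goes below $n+m$ for $m\le n$.

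Approximation by embeddings was studied by Harris (1969), Repovš and Skopenkov (1998), and Melikhov (2002). Akhmetiev and Melikhov (2017) express it through the double point locus. Our Proposition 3.7 is a form of their criterion combined with Hwang's reduction. What is new here is the vanishing of the obstruction. The closest precedents we know are Akhmetiev's realization of equidimensional maps in $\mathbb R^{2n}$ (see Melikhov, 2003), and the compression theorem he states for closed manifolds in dimensions $2^\ell-2$ (Akhmetiev, 2009). We use neither. Lemma 3.8 follows the method of Massey (1960). Section 4 builds on Lin et al. (1980), and the idea of indexing projective spectra by $2$-adic integers appears in Hopkins et al. (1994).

## 3 Dimension Fourteen: A First Example

> Question: *Can ReLU networks of width $27$ approximate every continuous map $[0,1]^{14}\to\mathbb R^{14}$?*

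A network of width $w$ is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$ with affine $A_\ell$, coordinatewise $\sigma$, and hidden layers of dimension at most $w$. Let $w_\sigma(n,m)$ be the least $w$ for which these networks are dense in $C([0,1]^n,\mathbb R^m)$. It is nondecreasing in $m$.

We call $\sigma$ *admissible* if it is continuous, is not a polynomial, and is $C^1$ near some point where its derivative is nonzero. Put $\alpha(\sigma)=0$ for leaky ReLU, $\alpha(\sigma)=1$ for ReLU, and $\alpha(\sigma)=2$ otherwise.

### 3.1 Network Operations and Gauss Maps

**Definition 3.1 (Separating map).** A continuous map $\Phi:K\times K\to\mathbb R^w$ is *separating* if $\Phi(y,x)=-\Phi(x,y)$ and $\Phi$ vanishes only on the diagonal. Its *Gauss map* is $\Phi/|\Phi|$.

**Lemma 3.2 (Monotonic networks carry Gauss maps).** *Let $F:[0,1]^n\to\mathbb R^m$ be a network of width $w\ge\max(n,m)$ with a continuous nondecreasing activation. Then $(F(x)-F(y),0)\in\mathbb R^w$ is a uniform limit of separating maps.*

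*Proof.* Pad all layers to dimension $w$. Replace $\sigma$ by $(1-t)\sigma+t\,\mathrm{id}$, the straight-line homotopy used by Ren and Lim, and each weight matrix $W$ by $W+tI$. For small $t>0$ the resulting map $G_t$ is injective, and $G_t\to(F,0)$ uniformly. Take $G_t(x)-G_t(y)$. ∎

Versions of this lemma underlie the known lower bounds. It shows that a narrower monotonic network can exist only if a suitable Gauss map does, so we set out to construct one.

### 3.2 Collision Manifolds

The output coordinates already separate $x$ from $y$ unless $f(x)=f(y)$. The other $w-m$ coordinates must handle these remaining pairs.

**Example 3.3 (Squaring).** For $f(z)=z^2$ on the complex plane, the pairs are $(z,-z)$. One extra coordinate $g$ cannot separate them, because $g(z)-g(-z)$ changes sign along a half circle. This example is behind Hwang's equality $w_{\rm ReLU}(2,2)=4$.

**Definition 3.4 (Type).** Let $d\le n$. A *manifold of type $(n,d)$* is a compact smooth $d$-manifold $Z$, possibly with boundary, together with a real line bundle $\lambda$ such that $TZ\oplus(n-d)\lambda$ is stably trivial.

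We regard the cube as a subset of the torus $T=\mathbb R^n/2\mathbb Z^n$.

**Lemma 3.5 (Collision manifold).** *Let $m=2n-d$ with $1\le d\le n$. For a dense set of maps $f:T\to\mathbb R^m$, the unordered pairs $x\ne y$ with $f(x)=f(y)$ form the interior of a manifold $Z$ of type $(n,d)$. The bundle $\lambda$ is associated with the double cover by ordered pairs.*

*Proof sketch.* The space of unordered pairs has tangent bundle $\mathbb R^n\oplus n\lambda$, and $Z$ is the zero set of a transverse section of $m\lambda$. ∎

### 3.3 Cancelling Collisions Saves Width

At width $2n-j$ there are $d-j$ coordinates besides the outputs. Their differences form a section of $(d-j)\lambda$ over $Z$. Its zeros are the pairs that still collide, and generically they form a $j$-manifold. As with the crossing count for a linking number, the bordism class of this zero set does not depend on the section. We use the following homotopy description of that class.

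**Definition 3.6 (Collision classes).** Let $Z$ have type $(n,d)$. For $0\le j\le d$, let $X_j$ be the suspension spectrum of
$$\operatorname{Th}\big((n-j)\lambda\big)\big/\operatorname{Th}\big((n-j)\lambda|_{\partial Z}\big),$$
where $\operatorname{Th}$ denotes the Thom space. Fix a stable trivialization of $TZ\oplus(n-d)\lambda$. The Pontryagin–Thom collapse gives a class $o_d\in\pi_n(X_d)$. The *collision class* $o_j\in\pi_n(X_j)$ is its image under the inclusions $X_d\to X_{d-1}\to\cdots\to X_j$.

**Proposition 3.7 (Vanishing implies universality).** *Let $2j+3\le d\le n$ and $m=2n-d$. Suppose $o_j=0$ for every manifold of type $(n,d)$. Then for every continuous $f:T\to\mathbb R^m$, the map $(f,0)$ is a uniform limit of smooth embeddings $T\to\mathbb R^{2n-j}$. For admissible $\sigma$,*
$$w_\sigma(n,m)\le 2n-j+\alpha(\sigma).$$

*Proof sketch.* Vanishing gives a nowhere zero section over $Z$, and hence a separating map. In this range of dimensions, separating maps give embeddings, and embeddings are approximated by networks. ∎

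### 3.4 Width Twenty-Seven Suffices

Cohomology has coefficients in $\mathbb F_2$ unless stated otherwise. Write $u=w_1(\lambda)\in H^1(Z)$.

**Lemma 3.8 (A Wu relation).** *If $Z$ has type $(n,n)$ and $2^b\le n\le2^{b+1}-2$, then $u^{2^b}=0$.*

**Theorem 3.9 (Explicit counterexamples).** *Let $n\ge14$ and $n\equiv2\pmod4$, and suppose $n-2$ is not a power of two. Then*
$$w_{\rm ReLU}(n,n)\le2n-1,\qquad w_{\text{leaky ReLU}}(n,n)\le2n-2.$$

*Proof sketch.* The class $o_2$ has three components, one for each of the stable stems $0,1,2$. Lemma 3.8 removes the first. The other two vanish because $o_2$ is the image of $o_4$ and $\binom{n-4}{2}$ is odd. ∎

## 4 Higher Dimension, Larger Savings

The preceding argument uses explicit knowledge of the first stable stems. For arbitrary $j$ we instead show that each long enough inclusion $X_J\to X_j$ raises Adams filtration.

### 4.1 Thom Classes with $2$-adic Exponents

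Let $\mathcal A$ be the mod $2$ Steenrod algebra, and write $\operatorname{Tor}_{s,t}(N)=\operatorname{Tor}^{\mathcal A}_{s,t}(\mathbb F_2,N)$. Let $\mathcal C$ be the category of unstable $\mathcal A$-modules with an action of $\mathbb F_2[u]$ that obeys the Cartan formula, where $\mathrm{Sq}\,u=u+u^2$.

For $M\in\mathcal C$, a $2$-adic integer $\nu\in\mathbb Z_2$, and $j\ge0$, let $u^{\nu-j}M$ be a copy of $M$ with
$$\deg(u^{\nu-j}\mu)=\deg\mu-j,\qquad \mathrm{Sq}(u^{\nu-j}\mu)=u^{\nu-j}\big((1+u)^{\nu-j}\,\mathrm{Sq}\,\mu\big).$$
When $\nu-j$ is a nonnegative integer, this is a shift of the $\mathcal A$-module $u^{\nu-j}\mathbb F_2[u]\otimes_{\mathbb F_2[u]}M$. Operations of degree below $2^i$ depend only on $\nu\bmod2^i$, so the Adem relations hold for every $\nu$.

Multiplication by $u$ on $M$ gives degree-preserving $\mathcal A$-linear maps $u^{\nu-j}M\to u^{\nu-j-1}M$. By the Thom isomorphism,
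$$H^{n+*}(X_j)=u^{n-j}H^*(Z,\partial Z),\tag{1}$$
and the inclusions $X_{j+1}\to X_j$ induce these maps.

**Lemma 4.1 (Acyclicity).** *If $\nu\in\mathbb Z_2\setminus\mathbb Z$ and $M\in\mathcal C$, then $\varinjlim_j\operatorname{Tor}_{s,t}(u^{\nu-j}M)=0$ for all $s,t$.*

*Proof sketch.* For a free object of $\mathcal C$, a nonzero class would express $\nu+t+1$, modulo every power of two, as a sum of boundedly many signed powers of two. Only ordinary integers have this property. ∎

**Lemma 4.2 (Uniformity).** *Given $\nu\in\mathbb Z_2\setminus\mathbb Z$ and $s,j\ge0$, there are $J\ge j$ and $i$ such that*
$$\operatorname{Tor}_{s,s}(u^{n-j}M)\longrightarrow\operatorname{Tor}_{s,s}(u^{n-J}M)$$
*is zero for all $M\in\mathcal C$ and all $n\equiv\nu\pmod{2^i}$.*

**Theorem 4.3 (Collisions cancel).** *Given $\nu\in\mathbb Z_2\setminus\mathbb Z$ and $j\ge0$, there are $D$ and $i$ such that $o_j=0$ for every manifold of type $(n,d)$ with $d\ge D$ and $n\equiv\nu\pmod{2^i}$.*

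*Proof sketch.* Repeated use of Lemma 4.2 gives $o_{j+1}$ high Adams filtration, which makes it divisible by $2^{j+1}$. The inclusion into $X_j$ kills all such multiples. ∎

### 4.2 General Activations

**Theorem 4.4 (Unbounded savings).** *Let $\sigma$ be admissible and let $c$ be a positive integer.*

*(a) For every $\nu\in\mathbb Z_2\setminus\mathbb Z$ there are $D$ and $i$ such that $w_\sigma(n,m)\le2n-c$ whenever $n\ge D$, $n\equiv\nu\pmod{2^i}$, and $m\le2n-D$.*

*(b) For every $\theta<2$, the set of $n$ such that $w_\sigma(n,m)\le2n-c$ for all $m\le\theta n$ has natural density one.*

*Proof sketch.* Combine Theorem 4.3 with Proposition 3.7. The ordinary integers have measure zero in $\mathbb Z_2$. ∎

For example, the numbers $n=(4^k-1)/3$ converge $2$-adically to $-1/3$. Hence $2n-w_\sigma(n,n)\to\infty$ along $n=5,21,85,\dots$.

## 5 Beyond Feedforward Networks: Augmented Flows

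Neural ODEs are made more expressive by padding the input with zeros (Dupont et al., 2019), and the standard construction doubles the dimension (Zhang et al., 2020). Uniform approximation usually needs less.

**Corollary 5.1 (Less than doubling).** *Fix $c$. For all $n$ in a set of density one, every continuous map $[0,1]^n\to\mathbb R^n$ is a uniform limit of maps $x\mapsto\pi(\varphi(x,0))$. Here $\pi$ is the projection to the first $n$ coordinates, and $\varphi$ is the time-one flow of a smooth, compactly supported, time-dependent vector field on $\mathbb R^{2n-c}$.*

## 6 Conclusion

The Gauss map that obstructs narrow classifiers also produces narrow universal approximators. It shows that $n+m$ is not always the minimum width for $m\le n$, and that for $m=n$ the excess exceeds any given constant in almost all dimensions.

We do not determine $w_\sigma(n,n)$, and we do not claim that $14$ is the smallest counterexample. Our proof gives no rate for the savings and no bound on depth, so it is not yet a practical design rule.

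## Appendix A: Quoted Results

Besides standard facts about Steenrod squares and the Adams and Atiyah–Hirzebruch spectral sequences, we use the following.

**(Q1) Networks** (Hwang, 2025; for a fixed leaky slope, Yang et al., 2025). Suppose that for every continuous $f:[0,1]^n\to\mathbb R^m$, the map $(f,0)$ is a uniform limit of smooth embeddings into $\mathbb R^w$. Then $w_\sigma(n,m)\le w+\alpha(\sigma)$ for admissible $\sigma$.

**(Q2) Embeddings** (Melikhov, 2002, Criterion 1.7; for piecewise linear maps, Repovš and Skopenkov, 1998). Let $K$ be a compact $n$-polyhedron, let $2w\ge3(n+1)$, and let $g:K\to\mathbb R^w$ be continuous. If $g\times g$ is a uniform limit of isovariant maps, then $g$ is a uniform limit of topological embeddings. A map $K\times K\to\mathbb R^w\times\mathbb R^w$ is *isovariant* if it commutes with the swap and sends only the diagonal to the diagonal.

**(Q3) Smoothing** (Haefliger, 1961). If $2w\ge3(n+1)$, every topological embedding of a closed smooth $n$-manifold in $\mathbb R^w$ is a uniform limit of smooth embeddings.

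**(Q4) Sections** (Crabb, 1980, §2). Let $\xi$ be a vector bundle of rank $k$ over a finite complex $Z$ of dimension at most $2k-3$. It has a nowhere zero section if and only if its stable Euler class $Z^{-\xi}\to Z_+\to S^0$ vanishes. For a compact manifold $Z$, Atiyah (1961) duality identifies this class with the composite
$$S^0\to(Z,\partial Z)^{-TZ}\to(Z,\partial Z)^{\xi-TZ}$$
of the collapse map and the inclusion of relative Thom spectra.

**(Q5) Laurent polynomials** (Lin et al., 1980, Lemma 1.3). Let $P=\mathbb F_2[u^{\pm1}]$. Let $\mathcal A_i$ be the finite Hopf subalgebra generated by $\mathrm{Sq}^1,\dots,\mathrm{Sq}^{2^i}$, and let $F_l\subset P$ be the $\mathcal A_i$-submodule generated by the $u^k$ with $k<l$. Then, as $\mathcal A$-modules,
$$\mathcal A\otimes_{\mathcal A_i}(P/F_l)\cong\bigoplus_{k\ge l,\ k\equiv-1\ (\mathrm{mod}\ 2^{i+1})}\Sigma^k\big(\mathcal A\otimes_{\mathcal A_{i-1}}\mathbb F_2\big).$$

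**(Q6) Sparse degrees.** If $\operatorname{Tor}^{\mathcal A_i}_{s,t}(\mathbb F_2,\mathbb F_2)\ne0$, then $t$ is a sum of $s$ numbers of the form $2^a-2^b$. This is read off the first page of the May spectral sequence (Ravenel, 1986, §3.2). The free unstable module $F(q)$ on a class of degree $q$ is concentrated in degrees that are sums of $q$ powers of two. Indeed, it is the submodule of $\mathbb F_2[y_1,\dots,y_q]$ generated by $y_1\cdots y_q$ (Schwartz, 1994, §1.6).

## Appendix B: Proofs for Section 3

### B.1 The collision manifold

*Proof of Lemma 3.5.* Let $C$ be the compact manifold obtained from $T\times T$ by replacing the diagonal with the boundary $T\times S^{n-1}$. Near the boundary it has coordinates $(p,v,t)$, with $|v|=1$ and $t\ge0$, representing the pair $(p+tv,p-tv)$. The swap extends to the free involution $\tau(p,v,t)=(p,-v,t)$.

Fix a smooth embedding $\iota:T\to\mathbb R^q$. For smooth $f$, the difference $f(p+tv)-f(p-tv)$ is $t$ times a smooth function that equals $2\,df_p(v)$ at $t=0$. Hence
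$$G_f(x,y)=\frac{f(x)-f(y)}{|\iota(x)-\iota(y)|}$$
extends to a smooth $\tau$-odd map on $C$. The map $G_\iota$ is the Gauss map of $\iota$ and has norm one.

For a matrix $B\in\mathbb R^{m\times q}$ we have $G_{f+B\iota}=G_f+BG_\iota$. At every point of $C$ this is a submersion in $B$. By parametric transversality, for almost every $B$, zero is a regular value of $G_{f+B\iota}$ and of its restriction to $\partial C$. So the smooth $f$ with this regularity property are dense among continuous maps.

For such $f$, put $\widetilde Z=G_f^{-1}(0)$ and $Z=\widetilde Z/\tau$. Then $Z$ is a compact manifold of dimension $2n-m=d$. Let $\lambda$ be the line bundle of the cover $C\to C/\tau$.

The swap acts on the trivial bundle $T(T\times T)=\mathbb R^n\oplus\mathbb R^n$ with eigenvalues $1$ and $-1$, each of multiplicity $n$. Thus $T(C/\tau)\cong\mathbb R^n\oplus n\lambda$ on the interior. The same holds on all of $C/\tau$, since the inclusion of the interior is a homotopy equivalence. The normal bundle of $Z$ is $m\lambda$, so
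$$TZ\oplus m\lambda\cong\mathbb R^n\oplus n\lambda.$$
Adding a complement of $n\lambda$ shows that $TZ\oplus(n-d)\lambda$ is stably trivial. ∎

### B.2 From vanishing classes to networks

*Proof of Proposition 3.7.* It suffices to treat the dense set of maps $f$ above. Put $k=d-j$ and $w=m+k=2n-j$.

Stably, $k\lambda-TZ=(n-j)\lambda-\mathbb R^n$. So (Q4) identifies the stable Euler class of $k\lambda$ with $o_j$, which is zero. The hypothesis $d\ge2j+3$ says $d\le2k-3$. Therefore $k\lambda$ has a nowhere zero section, that is, there is an odd map $\widetilde Z\to\mathbb R^k\setminus\{0\}$.

Extend it to $C$ by Tietze's theorem, and let $\Gamma$ be the odd part of the extension. For $\varepsilon>0$ define
$$\Phi_\varepsilon(x,y)=\big(f(x)-f(y),\ \varepsilon\,|\iota(x)-\iota(y)|\,\Gamma(x,y)\big),$$
with value zero on the diagonal. It is continuous because $\Gamma$ is bounded. If $x\ne y$ and the first component vanishes, then $(x,y)\in\widetilde Z$, so the second does not. Thus $\Phi_\varepsilon$ is separating.

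Let $g=(f,0):T\to\mathbb R^w$. The maps
$$(x,y)\mapsto\tfrac12\big(g(x)+g(y)+\Phi_\varepsilon(x,y),\ g(x)+g(y)-\Phi_\varepsilon(x,y)\big)$$
are isovariant and converge uniformly to $g\times g$. Since $n\ge2j+3$, we have $2w\ge3(n+1)$. By (Q2) and (Q3), $g$ is a uniform limit of smooth embeddings.

Every continuous map on the cube extends to $T$, so (Q1) gives the width bound. ∎

### B.3 The explicit counterexamples

*Proof of Lemma 3.8.* For $z\in H^*(Z,\partial Z)$, let $\langle z\rangle$ be the value of its degree $n$ part on the fundamental class. That class is the Hurewicz image of the stable map $o_n:S^n\to Z/\partial Z$. Hence $\langle\mathrm{Sq}\,z\rangle=\langle z\rangle$.

The finite sum $y=u+u^2+u^4+\cdots$ satisfies $\mathrm{Sq}\,y=u$. For $\mu\in H^{n-2^b}(Z,\partial Z)$ we obtain
$$\langle u^{2^b}\mu\rangle=\langle y\mu\rangle=\langle\mathrm{Sq}(y\mu)\rangle=\langle u\,\mathrm{Sq}^{2^b-1}\mu\rangle=0,$$
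because $2^b-1>n-2^b=\deg\mu$. Poincaré–Lefschetz duality gives $u^{2^b}=0$. ∎

*Proof of Theorem 3.9.* By Proposition 3.7 with $d=n$ and $j=2$, it suffices to prove $o_2=0$ for connected $Z$ of type $(n,n)$. The hypotheses give $2^b+6\le n\le2^{b+1}-2$ for $b=\lfloor\log_2n\rfloor$.

We use the Atiyah–Hirzebruch spectral sequence $H_p(X;\pi_q^s)\Rightarrow\pi_{p+q}(X)$. Recall that $\pi_1^s$ and $\pi_2^s$ have order two, with generators $\eta$ and $\eta^2$, and that $\eta^3\ne0$. The differential $d_2$ from row $1$ to row $2$ is dual to $\mathrm{Sq}^2$.

*Stem 0.* The Euler class of $k\lambda$, with twisted integer coefficients, is the twisted Bockstein of $u^{k-1}$. Indeed, over $\mathbb{RP}^\infty$ both lie in a group of order two and reduce to $u^k$. Since $u^{n-5}=0$ by Lemma 3.8, the Euler class of $(n-4)\lambda$ vanishes.

The integral Hurewicz image of $o_4$ is Poincaré dual to this Euler class, so it vanishes too. Hence $o_4$ has skeletal filtration at most $n-1$. It is represented there by a class $h\in H_{n-1}(X_4;\mathbb F_2)$ with $d_2h=0$. In other words, $h$ annihilates the image of $\mathrm{Sq}^2$.

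*Stem 1.* By (1), every class in $H^{n-1}(X_2)$ is $u^{n-2}\mu$ with $\mu\in H^1(Z,\partial Z)$. As $n-4\equiv2\pmod4$ and $\mathrm{Sq}^2\mu=0$, its pullback to $X_4$ is
$$u^{n-4}(u^2\mu)=\mathrm{Sq}^2(u^{n-4}\mu).$$
So $h$ maps to zero in $H_{n-1}(X_2;\mathbb F_2)$. Hence $o_2$ comes from
$$H_{n-2}(X_2;\pi_2^s)=H_0(Z,\partial Z;\mathbb F_2).$$
If $\partial Z\ne\varnothing$, this group is zero and we are done. Otherwise $o_2$ is $0$ or $\beta\eta^2$, where $\beta:S^{n-2}\to X_2$ is the inclusion of a fibre.

*Stem 2.* Let $Z$ be closed. The Thom space of $N\lambda$ over $\mathbb{RP}^\infty$ is $Q_N=\mathbb{RP}^\infty/\mathbb{RP}^{N-1}$. The classifying map of $\lambda$ sends $X_4\to X_2$ to the first arrow of the cofibre sequence
$$Q_{n-4}\to Q_{n-2}\to\Sigma\big(\mathbb{RP}^{n-3}/\mathbb{RP}^{n-5}\big).$$
Since $n-4$ is even, the last term is $S^{n-3}\vee S^{n-2}$. Projecting to the first sphere gives a map $\delta:X_2\to S^{n-3}$ that is null on $X_4$. Hence $\delta o_2=0$.

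The composite $\delta\beta$ is the suspended attaching map of the $(n-2)$-cell of $Q_{n-4}$ to its bottom cell. It equals $\eta$, because $\mathrm{Sq}^2u^{n-4}=u^{n-2}$ in $H^*(\mathbb{RP}^\infty)$. Thus $\delta\beta\eta^2=\eta^3\ne0$. So $o_2\ne\beta\eta^2$, and $o_2=0$. ∎

## Appendix C: Proofs for Sections 4 and 5

### C.1 Acyclicity

*Proof of Lemma 4.1.* Let $R(M)=\varinjlim_ju^{\nu-j}M$. The functor $R$ is exact and preserves direct sums. Tor commutes with directed colimits, so we must show that $\operatorname{Tor}_{*,*}(R(M))=0$.

*Stage 1: reduction to free objects.* Every $M\in\mathcal C$ fits into an exact sequence $0\to M'\to M''\to M\to0$ in $\mathcal C$, where $M''$ is a direct sum of modules $\mathbb F_2[u]\otimes F(q)$. Suppose the lemma holds for these modules. Then $\operatorname{Tor}_0(R(M))=0$, and $\operatorname{Tor}_s(R(M))\cong\operatorname{Tor}_{s-1}(R(M'))$ for $s\ge1$. Induction on $s$ gives the lemma for all $M$.

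We have $R(\mathbb F_2[u]\otimes F(q))=P_\nu\otimes F(q)$ with the diagonal action, where $P_\nu$ has a basis element $u^{\nu+k}$ in each degree $k\in\mathbb Z$. The bar complex over $\mathcal A$ is the union of the bar complexes over the $\mathcal A_i$. It therefore suffices to prove, for fixed $s,t,q$ and all large $i$, that
$$\operatorname{Tor}^{\mathcal A_i}_{s,t}\big(\mathbb F_2,P_\nu\otimes F(q)\big)=0.\tag{2}$$

*Stage 2: degrees for $P$.* Let $B_k\subset\mathbb Z$ be the set of sums of $k$ elements of $\{0,\pm1,\pm2,\pm4,\dots\}$. The latter set is compact in $\mathbb Z_2$, so $B_k$ is compact too.

Let $e$ be the top degree of $\mathcal A_i$. The module $F_l$ of (Q5) lies in degrees below $l+e$, so the $s$th term of its bar complex lies in degrees below $l+(s+1)e$. For a given $t'$ and sufficiently negative $l$, the group $\operatorname{Tor}^{\mathcal A_i}_{s,t'}(\mathbb F_2,P)$ therefore injects into $\operatorname{Tor}^{\mathcal A_i}_{s,t'}(\mathbb F_2,P/F_l)$. By (Q5) and change of rings, this last group is
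$$\bigoplus_{k\ge l,\ k\equiv-1\ (\mathrm{mod}\ 2^{i+1})}\operatorname{Tor}^{\mathcal A_{i-1}}_{s,t'-k}(\mathbb F_2,\mathbb F_2).$$
By (Q6),
$$\operatorname{Tor}^{\mathcal A_i}_{s,t'}(\mathbb F_2,P)\ne0\ \Longrightarrow\ t'+1\in B_{2s}+2^{i+1}\mathbb Z.\tag{3}$$

*Stage 3: counting digits.* Choose an integer $\nu_i\equiv\nu\pmod{2^{i+1}}$. Over $\mathcal A_i$ we have $P_\nu\cong\Sigma^{-\nu_i}P$.

The module $F(q)$ is a directed union of finite $\mathcal A_i$-submodules. Each is filtered by degree, with trivial quotients whose degrees lie in $B_q$ by (Q6). If (2) fails, then $\operatorname{Tor}^{\mathcal A_i}_{s,\,t+\nu_i-a}(\mathbb F_2,P)\ne0$ for some $a\in B_q$. By (3),
$$\nu+t+1\in B_{2s+q}+2^{i+1}\mathbb Z_2.$$
But $\nu+t+1\notin\mathbb Z$, so it has positive $2$-adic distance from the compact set $B_{2s+q}$. Hence (2) holds for all large $i$. ∎

### C.2 Uniformity

*Proof of Lemma 4.2.* We first find a $J$ that works for all $M$ with $\nu$ in place of $n$. Suppose there is none. For each $J\ge j$, choose $M_J\in\mathcal C$ and a class $z_J\in\operatorname{Tor}_{s,s}(u^{\nu-j}M_J)$ whose image at stage $J$ is nonzero.

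The degreewise product $M=\prod_JM_J$ lies in $\mathcal C$. At a fixed stage and in a fixed bidegree, the bar complex is a finite sum of copies of graded pieces of $M$. This is because $M$ is nonnegatively graded and $\mathcal A$ has finite type. So at each stage Tor commutes with the product. The class $(z_J)_J$ is then nonzero at every stage, contradicting Lemma 4.1.

Fix such a $J$. Both modules lie in degrees at least $-J$, so their bar complexes in internal degree $s$ involve only operations of degree at most $s+J$. Choose $i$ with $2^i>s+J$. Replacing $\nu$ by any $n\equiv\nu\pmod{2^i}$ changes neither these complexes nor the map between them. ∎

### C.3 Adams filtration and divisibility

Let $H$ be the mod $2$ Eilenberg–Mac Lane spectrum, and let $I$ be the fibre of $S^0\to H$. The Adams filtration $\mathcal F^s\pi_n(X)$ is the image of $\pi_n(I^{\wedge s}\wedge X)$.

For a finite spectrum $X$, the quotient $\mathcal F^s/\mathcal F^{s+1}$ is naturally a subquotient of $\operatorname{Ext}^{s,n+s}_{\mathcal A}(H^*X,\mathbb F_2)$, which is dual to $\operatorname{Tor}_{s,n+s}(H^*X)$. So a map of finite spectra that induces zero on this Tor group sends $\mathcal F^s\pi_n$ into $\mathcal F^{s+1}\pi_n$.

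**Lemma C.1 (High filtration implies divisibility).** *For each $k\ge1$ there is $N$ such that $\mathcal F^N\pi_n(X)\subset2^k\pi_n(X)$ for every $n$ and every spectrum $X$ with cells in dimensions at least $n-k$.*

*Proof.* Let $E$ be the Postnikov truncation of the Moore spectrum $S^0/2^k$ to degrees at most $k$. It has finitely many nonzero homotopy groups, each a finite $2$-group. So it is built by extensions from a finite number $N$ of shifts of $H$.

The map $I^{\wedge N}\wedge E\to E$ is null, by induction on $N$. To see this, take a cofibre sequence $E'\to E\to\Sigma^qH$ with $E'$ built from $N-1$ shifts. The map $I\wedge H\to H$ is null, so $I\wedge E\to E$ factors through $E'$. The map in question then factors through $I^{\wedge(N-1)}\wedge E'\to E'$, which is null.

Thus an element of $\mathcal F^N\pi_n(X)$ maps to zero in $\pi_n(X\wedge E)$. The fibre of $X\wedge S^0/2^k\to X\wedge E$ has no homotopy below degree $(n-k)+(k+1)=n+1$. So the element is already zero in $\pi_n(X\wedge S^0/2^k)$, which means that it is divisible by $2^k$. ∎

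**Lemma C.2 (Reflection).** *The map $\pi_n(X_{j+1})\to\pi_n(X_j)$ is annihilated by $2^{j+1}$.*

*Proof.* Let $\rho:X_j\to X_j$ negate the last summand of $(n-j)\lambda$. It covers the identity of $Z$ and has degree $-1$ on fibres. So it acts as $-1$ on homology with any coefficients.

The Atiyah–Hirzebruch filtration of $\pi_n(X_j)$ has at most $j+1$ nonzero quotients, and $1+\rho_*$ vanishes on each. Hence $(1+\rho_*)^{j+1}=0$. Since $\rho$ fixes $X_{j+1}$ pointwise, $1+\rho_*$ acts as multiplication by $2$ on the image of $\pi_n(X_{j+1})$. ∎

### C.4 Main theorems

*Proof of Theorem 4.3.* Take $N$ from Lemma C.1 with $k=j+1$, and set $j_N=j+1$. For $s=N-1,\dots,0$, apply Lemma 4.2 to $(\nu,s,j_{s+1})$, and call the resulting constants $j_s$ and $i_s$. Put $D=j_0$ and $i=\max_si_s$.

Let $Z$ have type $(n,d)$ with $d\ge D$ and $n\equiv\nu\pmod{2^i}$. By (1) and Lemma 4.2, each inclusion $X_{j_s}\to X_{j_{s+1}}$ induces zero on $\operatorname{Tor}_{s,n+s}$. It therefore sends $\mathcal F^s\pi_n$ into $\mathcal F^{s+1}\pi_n$.

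Starting from $o_{j_0}\in\mathcal F^0$, we get $o_{j+1}\in\mathcal F^N$. By Lemma C.1, $o_{j+1}$ is divisible by $2^{j+1}$. By Lemma C.2, its image $o_j$ is zero. ∎

*Proof of Theorem 4.4.* (a) Apply Theorem 4.3 with $j=c+2$, and enlarge $D$ so that $D\ge2j+3$. For $n\ge D$ with $n\equiv\nu\pmod{2^i}$, Proposition 3.7 with $d=D$ gives
$$w_\sigma(n,2n-D)\le2n-j+2=2n-c.$$
Smaller $m$ follow by monotonicity.

(b) The residue classes given by (a) cover $\mathbb Z_2\setminus\mathbb Z$, which has Haar measure one. Given $\varepsilon>0$, finitely many of them have a union of measure greater than $1-\varepsilon$. The positive integers in this union have natural density greater than $1-\varepsilon$. All large $n$ satisfy $n\ge D$ and $\theta n\le2n-D$ for the finitely many constants $D$ involved. Now let $\varepsilon\to0$. ∎

*Proof of Corollary 5.1.* Run the preceding proof with $j=c$, and pad the target $f$ with zero outputs. For a set of $n$ of density one, Proposition 3.7 gives smooth embeddings $T\to\mathbb R^{2n-c}$ that converge to $(f,0)$ on the cube.

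Restrict them to a smooth closed disc in $(-\tfrac12,\tfrac32)^n$ that contains the cube. By the disc theorem (Palais, 1960), any two smooth embeddings of a closed disc in a Euclidean space of larger dimension differ by a compactly supported ambient isotopy. So each restriction is $x\mapsto\varphi(x,0)$, where $\varphi$ is the time-one flow of the vector field generating such an isotopy. ∎

## References

- Akhmetiev, P. M. (2009). Geometric approach to stable homotopy groups of spheres. Kervaire invariants. II. *J. Math. Sci.* 159.
- Akhmetiev, P. M. and Melikhov, S. A. (2017). Projected and near-projected embeddings. arXiv:1711.03520.
- Atiyah, M. F. (1961). Thom complexes. *Proc. London Math. Soc.* 11.
- Chu, B. and Weinkove, B. (2026). The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
- Crabb, M. C. (1980). *Z/2-Homotopy Theory*. Cambridge University Press.
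- Dupont, E., Doucet, A., and Teh, Y. W. (2019). Augmented neural ODEs. *NeurIPS*.
- Haefliger, A. (1961). Plongements différentiables de variétés dans variétés. *Comment. Math. Helv.* 36.
- Hanin, B. and Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
- Harris, L. S. (1969). Intersections and embeddings of polyhedra. *Topology* 8.
- Hopkins, M. J., Mahowald, M., and Sadofsky, H. (1994). Constructions of elements in Picard groups. *Contemp. Math.* 158.
- Hwang, G. (2025). Minimum width for deep, narrow MLP: a diffeomorphism approach. *NeurIPS*. arXiv:2308.15873.
- Johnson, J. (2019). Deep, skinny neural networks are not universal approximators. *ICLR*.
- Kidger, P. and Lyons, T. (2020). Universal approximation with deep narrow networks. *COLT*.
- Kim, N., Min, C., and Park, S. (2024). Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*.
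- Lin, W. H., Davis, D. M., Mahowald, M. E., and Adams, J. F. (1980). Calculation of Lin's Ext groups. *Math. Proc. Cambridge Philos. Soc.* 87.
- Massey, W. S. (1960). On the Stiefel–Whitney classes of a manifold. *Amer. J. Math.* 82.
- Melikhov, S. A. (2002). On maps with unstable singularities. *Topology Appl.* 120. arXiv:math/0101047.
- Melikhov, S. A. (2003). Sphere eversions and realization of mappings. arXiv:math/0305158.
- Palais, R. S. (1960). Extending diffeomorphisms. *Proc. Amer. Math. Soc.* 11.
- Park, S., Yun, C., Lee, J., and Shin, J. (2021). Minimum width for universal approximation. *ICLR*.
- Ravenel, D. C. (1986). *Complex Cobordism and Stable Homotopy Groups of Spheres*. Academic Press.
- Ren, J. and Lim, L.-H. (2026). Low-dimensional topology of deep neural networks. *ICML*. arXiv:2606.31856.
- Repovš, D. and Skopenkov, A. B. (1998). A deleted product criterion for approximability of maps by embeddings. *Topology Appl.* 87.
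- Schwartz, L. (1994). *Unstable Modules over the Steenrod Algebra and Sullivan's Fixed Point Set Conjecture*. University of Chicago Press.
- Yang, X.-S., Zhou, Q., and Zhou, X. (2025). Minimum width of deep narrow networks for universal approximation. arXiv:2511.06837.
- Zhang, H., Gao, X., Unterman, J., and Arodz, T. (2020). Approximation capabilities of neural ODEs and invertible residual networks. *ICML*.
- Zhou, Q., Zhou, X., and Yang, X.-S. (2026). Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597.
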